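# Sharp Bounds on the Errors Caused by Map Projection in the Weber Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Weber point computed on a map generally differs from the Weber point on the sphere. For equirectangular maps of the Northern Hemisphere, Ohsawa (1995) gave conditions under which south is a descent direction of the planar cost at the spherical Weber point. This paper locates the planar Weber point itself. For a class of cylindrical projections, on a northern disk avoiding the pole, we determine up to two points all planar Weber points compatible with a given interior spherical one. The error need not be southward. We then find the best of all continuous one-to-one projections of a spherical disk of radius $\rho\le\pi/4$. Up to similarity, the centered gnomonic projection is the unique minimizer of the worst-case location error. That error is given in closed form and equals $\rho^3+O(\rho^5)$. For every real-analytic projection that bends a great circle, the worst-case error is the whole diameter $2\rho$.

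**Key words**

map projection; Weber model; location error; gnomonic projection; geometric median

## 1. INTRODUCTION

The Weber model asks for a site minimizing the total weighted distance to finitely many demand points. Over a large region the appropriate distance is the great circle distance, and the resulting spherical model was studied by Drezner and Wesolowsky (1978), Aly, Kay and Litwhiler (1979), and Litwhiler and Aly (1979, 1980). Coordinates are nevertheless often read from a map and put into the planar model. The distance between the two solutions is the *location error*.

The closest earlier work is Ohsawa (1995). He considered demand points in the Northern Hemisphere on an equirectangular map, with a spherical Weber point that is not a demand point. He proved that south is a descent direction of the planar cost at that point in two cases. In the first, the demand consists of equally weighted pairs on opposite sides of it (his Proposition 1). In the second, a standard parallel passes through it (his Proposition 2). From these results and three data sets, he concluded that a central standard parallel forces the planar Weber point to lie to the south. His propositions, however, give the sign of one derivative at one point. They determine neither the latitude of the planar Weber point nor the size of the error.

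Two other lines of work are relevant. Milnor (1969) proved that the azimuthal equidistant projection minimizes the distortion of distances on a spherical disk; see Petrunin (2026) for convex regions. It is also known that the Weber point of nearly collinear data is unstable; see Durocher and Kirkpatrick (2009). Small distortion of distances therefore does not by itself imply a small location error, and our lower bounds exploit this instability. We know of no earlier determination of the worst-case location error of a projection.

The aim of this paper is to determine the possible direction and size of the location error. Concerning direction, we treat a class of cylindrical projections of the Northern Hemisphere that includes the equirectangular and Mercator projections. Proposition 1 extends Ohsawa's second descent statement from one point to an explicit region, and bounds the planar Weber point on both sides. Proposition 2 gives the mean southward error of a small, randomly oriented demand pattern on an equirectangular map. Proposition 3 describes the possible planar Weber points, and shows that they need not lie to the south.

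Concerning size, our main result is Proposition 4. Let the demand range over a spherical disk of radius $\rho\le\pi/4$, with any number of points and any weights. Among all continuous one-to-one projections, the centered gnomonic projection has the least worst-case error, and it is unique up to similarity. We compute this error for every such $\rho$. For radii up to about $33.1°$ it is

$$\rho-\arctan\big((2\cos\rho-1)\tan\rho\big)=\rho^3+O(\rho^5).$$

Every real-analytic projection that bends a great circle, including Milnor's optimal one, has worst-case error $2\rho$.

Section 2 sets up the models and projections. Section 3 presents two examples. Section 4 gives the results that explain them, and Section 5 concludes. The longer proofs are in the Appendix.

The sphere has radius one, and $d$ is the great circle distance. An *arc* is a shortest great circle arc. Following Ohsawa, we write $\{\phi,\lambda\}$ for latitude and longitude and $(x,y)$ for Cartesian coordinates.

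## 2. WEBER MODELS AND MAP PROJECTIONS

### Spherical Weber model

Let $K$ be the closed spherical disk with center $o$ and radius $\rho$, where $0<\rho\le\pi/4$. A *demand set* consists of finitely many points $p_i$ with weights $\omega_i>0$. A *spherical Weber point* minimizes

$$g(z)=\sum_i\omega_i\,d(z,p_i)$$

over the sphere. The following facts are known; see Drezner and Wesolowsky (1978) and Aly, Kay and Litwhiler (1979). A short proof is included in the Appendix.

**Property 1.** *If the demand set lies in $K$, then every spherical Weber point lies in $K$. Moreover, $g$ is convex along every arc in $K$, and strictly convex unless the great circle of that arc contains all the demand points.*

### Planar Weber model

A *projection* of $K$ is any continuous one-to-one map $P:K\to\mathbb R^2$. A *planar Weber point* minimizes the convex function

$$f(z)=\sum_i\omega_i\,|z-P(p_i)|$$

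over the plane.

We use the following standard test in both models. At a demand point, add up the weighted unit vectors pointing toward the other demand points. If the length of the sum is less than the weight of the point itself, then all one-sided directional derivatives there are positive. The point is then the unique Weber point, by convexity in the plane and by Property 1 on the sphere.

For $m,q\in K$, call the pair $(m,q)$ *attainable* under $P$ if some demand set in $K$ has $m$ as its unique spherical Weber point and $P(q)$ as its unique planar Weber point. The *worst-case location error* of $P$ is

$$E(P)=\sup\{d(m,q):(m,q)\text{ is attainable under }P\}\le 2\rho .$$

Uniqueness is required so that no error arises merely from breaking ties. Following $P$ by a similarity of the plane does not change the attainable pairs.

### Cylindrical projections

Up to scale, a cylindrical projection has the form $x=\lambda$, $y=Y(\phi)$. We call it *concave* if, for $0\le\phi<\pi/2$,

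$$Y(\phi)=h(\tan\phi),\qquad h\in C^2,\quad h'>0,\quad h''\le0 .$$

Three examples are:

- the equirectangular projection with standard parallels at $\theta$, where $h(t)=\arctan t/\cos\theta$;
- the equal-area projection with standard parallels at $\theta$, where $h(t)=t/(\cos^2\theta\sqrt{1+t^2})$;
- the Mercator projection, where $h(t)=\operatorname{arsinh}t$.

The projection is *conformal at latitude* $\phi^*$ if $Y'(\phi^*)=1/\cos\phi^*$, that is, if $h'(\tan\phi^*)=\cos\phi^*$. In the first two examples this means $\theta=\phi^*$. In the third it always holds.

### Gnomonic projection

Regard points of the sphere as unit vectors. The gnomonic projection centered on $o$ is

$$G(p)=\frac{p}{o\cdot p}-o .$$

It maps $K$ onto a planar disk of radius $\tan\rho$. We call a projection *straight* if it draws every arc in $K$ as a line segment, as $G$ does.

For $G$, the definition of $E$ loses nothing. If the demand points are not on one great circle, both Weber points are unique, and the planar one lies in the convex set $G(K)$. If they are on one great circle, the solutions of both models are the weighted medians along it, so the two solution sets agree.

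## 3. COMPUTATIONAL RESULTS

### Numerical Examples

Let $m=\{45°,0°\}$. For $k=1,2$, the great circle $\tan\phi=\cos\lambda+k\sin\lambda$ passes through $m$. Let $a_k$ and $b_k$ be its points at longitudes $-15°$ and $15°$. To three decimals,

$$a_1=\{35.264°,-15°\},\qquad b_1=\{50.768°,15°\},$$
$$a_2=\{24.146°,-15°\},\qquad b_2=\{56.018°,15°\}.$$

We take the radius of the earth to be 6371 km.

**(d1)** Put equal weights on $a_1,b_1,a_2,b_2$. By the triangle inequality, each Weber point is the crossing point of the two diagonals; see Litwhiler and Aly (1980) and Plastria (2006). On the sphere this is $m$. On the equirectangular map, for every $\theta$, the segments cross at approximately $\{45.80°,5.38°\}$. These data are symmetrical in Ohsawa's sense, so for $\theta=45°$ both of his propositions apply. Yet the planar Weber point is about 88 km farther north than $m$.

**(d2)** Put weights $500,500,999$ on $a_1,m,b_1$, and take $\theta=45°$. Since $999-500<500$, the spherical Weber point is $m$. On the map, $a_1$ and $m$ subtend an angle of about $7.62°$ at $b_1$. Since $1000\cos3.81°<999$, the planar Weber point is $b_1$. The location error is about 1286 km.

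### Interpreting the Results of Errors

Together with Ohsawa's tables, the examples suggest three features of the error:

(n1) for real data it is usually southward;

(n2) it can be northward, even when a standard parallel passes through the spherical Weber point;

(n3) it can be comparable to the size of the region, whereas the gnomonic projection makes no error on either example.

## 4. INTERPRETATIONS

### An Angle Criterion

Fix a projection $P$ and distinct points $m,q\in K$. For $p\in K\setminus\{m,q\}$, define two angles in $[0,\pi]$:

- $A(p)$ is the angle on the sphere at $m$ between the arcs to $q$ and to $p$;
- $B(p)$ is the angle on the map at $P(q)$ between the segments to $P(m)$ and to $P(p)$.

The next Property reduces a question about all demand sets to a question about one point.

**Property 2.** *(a) If $A(p)+B(p)>\pi$ for some $p$, then $(m,q)$ is attainable, with $m,q,p$ as the only demand points.*

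*(b) If $(m,q)$ is attainable, then some $p$ satisfies either $A(p)+B(p)>\pi$, or $A(p)+B(p)=\pi$ and $0<A(p)<\pi$.*

The proof is given in the Appendix.

### Interpretation of (n1)

Let $P$ be a concave cylindrical projection, and let $m=\{\phi^*,0\}$ with $0<\phi^*<\pi/2$. For $p=\{\phi,\lambda\}$ with $0\le\phi<\pi/2$ and $0<|\lambda|<\pi$, let $\psi(p)\in(0,\pi)$ be the angle at $m$ between north and the arc to $p$. Taking the north and east components of $p$ at $m$ gives

$$\cot\psi(p)=\frac{\cos\phi^*\tan\phi-\sin\phi^*\cos\lambda}{|\sin\lambda|}.$$

Ohsawa compared this true bearing with the bearing on the map. We measure the discrepancy by the *shift*

$$s(p)=|\lambda|\cot\psi(p)-Y(\phi)+Y(\phi^*). \tag{1}$$

This is how far south of $P(m)$ one must stand on the map to see $P(p)$ at its true bearing. Rearranging gives

$$\begin{aligned}s(p)={}&\big[\cos\phi^*(\tan\phi-\tan\phi^*)-h(\tan\phi)+h(\tan\phi^*)\big]\\&+\cos\phi^*\tan\phi\Big(\frac{\lambda}{\sin\lambda}-1\Big)+\sin\phi^*(1-\lambda\cot\lambda).\end{aligned} \tag{2}$$

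Hence $s$ extends continuously to $\lambda=0$, and $s(m)=0$.

The second term of (2) is nonnegative, and $1-\lambda\cot\lambda\ge\lambda^2/3$. If $P$ is conformal at $\phi^*$, the bracket is nonnegative because $h$ is concave. Otherwise the bracket has a nonzero derivative at $\phi=\phi^*$ and changes sign there. This proves the following.

**Property 3.** *If $P$ is conformal at $\phi^*$, then $s(p)\ge\frac13\lambda^2\sin\phi^*$. Otherwise $s$ takes negative values arbitrarily near $m$.*

Now take demand points $p_i=\{\phi_i,\lambda_i\}$ in the above range. They need not lie in a disk. Write $s_i=s(p_i)$ and $\psi_i=\psi(p_i)$, and put

$$t_-(x)=\min_i\big(s_i-|x\cot\psi_i|\big),\qquad t_+(x)=\max_i\big(s_i+|x\cot\psi_i|\big).$$

**Proposition 1.** *Let $P$ be a concave cylindrical projection. Suppose that $0\le\phi_i<\pi/2$ and $0<|\lambda_i|<\pi$ for all $i$, and that $m=\{\phi^*,0\}$, $0<\phi^*<\pi/2$, is a local minimizer of $g$. At the point $(x,Y(\phi^*)-t)$, south is a strict descent direction of $f$ if $t<t_-(x)$, and north is one if $t>t_+(x)$. Thus every planar Weber point satisfies*

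$$t_-(x)\le t\le t_+(x).$$

*If in addition $P$ is conformal at $\phi^*$ and the demand set is symmetric about the meridian of $m$, then every planar Weber point satisfies*

$$0<\tfrac13\sin\phi^*\min_i\lambda_i^2\le\min_i s_i\le t\le\max_i s_i .$$

*Proof.* The northward derivative of $g$ vanishes at $m$, so $\sum_i\omega_i\cos\psi_i=0$. By (1), the vector from $(x,Y(\phi^*)-t)$ to $P(p_i)$ is

$$(\xi_i,\eta_i)=(\lambda_i-x,\ |\lambda_i|\cot\psi_i-s_i+t).$$

If $t<t_-(x)$, then

$$\eta_i<|\lambda_i|\cot\psi_i-|x\cot\psi_i|\le|\xi_i|\cot\psi_i .$$

The vector is therefore nonzero and makes an angle greater than $\psi_i$ with north. Consequently

$$\frac{\partial f}{\partial t}=\sum_i\frac{\omega_i\eta_i}{\sqrt{\xi_i^2+\eta_i^2}}<\sum_i\omega_i\cos\psi_i=0 .$$

If $t>t_+(x)$, the same argument gives $\eta_i>|\xi_i|\cot\psi_i$ and $\partial f/\partial t>0$.

For symmetric data, $f$ is convex and even in $x$. Any minimizer therefore remains a minimizer when $x$ is replaced by $0$. The last claim follows from the case $x=0$ and Property 3. □

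Ohsawa's Proposition 2 is the descent statement at $x=t=0$ for the equirectangular projection with $\theta=\phi^*$. At that point one may also allow demand points other than $m$ on the meridian of $m$, since they contribute equally to the two sums.

Without symmetry, the southward tendency persists on average. Fix $r_i>0$ and unit vectors $u_i=(\cos\alpha_i,\sin\alpha_i)$, not all parallel, with $\sum_i\omega_iu_i=0$. Put $n_i=(-\sin\alpha_i,\cos\alpha_i)$ and

$$H=\sum_i\frac{\omega_i}{r_i}\,n_in_i^{T},\qquad M=\sum_i\omega_ir_i\,n_in_i^{T}.$$

Place the $i$-th demand point at distance $\varepsilon r_i$ from $m$, in the direction $\alpha_i+\beta$ measured counterclockwise from east.

**Proposition 2.** *Use the equirectangular projection with $\theta=\phi^*\in(0,\pi/2)$. For small $\varepsilon>0$ and all $\beta$, the spherical Weber point of this pattern is $m$, and the planar Weber point is unique. Its latitude $\bar\phi(\varepsilon,\beta)$ satisfies*

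$$\frac1{2\pi}\int_0^{2\pi}(\phi^*-\bar\phi)\,d\beta=\frac5{16}\,\varepsilon^2\tan\phi^*\operatorname{tr}(H^{-1}M)+O(\varepsilon^3),$$

*where $2\min_i r_i^2\le\operatorname{tr}(H^{-1}M)\le2\max_i r_i^2$. The remainder depends on the pattern and on $\phi^*$.*

The proof is given in the Appendix.

### Interpretation of (n2)

Let $K$ lie in the open Northern Hemisphere and avoid the pole. Let $m=\{\phi^*,0\}$ be an interior point of $K$. Denote by $s_{\min}\le0\le s_{\max}$ the extreme values of $s$ on $K$.

**Proposition 3.** *For such $K$ and $m$, let $P$ be a concave cylindrical projection and let $q\in K\setminus\{m\}$.*

*(a) If $q$ is not on the meridian of $m$, then $(m,q)$ is attainable.*

*(b) If $P(q)=(0,Y(\phi^*)-t)$, then $(m,q)$ is attainable for $s_{\min}<t<s_{\max}$, and is not attainable for $t\notin[s_{\min},s_{\max}]$.*

*(c) All points due north of $m$ are unattainable if and only if $P$ is conformal at $\phi^*$.*

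*Proof.* (a) Along a great circle other than a meridian, $\tau(\lambda)=\tan\phi$ satisfies $\tau''=-\tau$. Within $K$ its image is therefore a strictly concave graph:

$$y''=h''(\tau)\tau'^2-h'(\tau)\tau<0 .$$

For the equirectangular projection this is Ohsawa's Property 2. Extend the arc from $q$ through $m$ to a point $p\in K$. Then $A(p)=\pi$, and $B(p)>0$ by strict concavity. Property 2(a) applies.

(b) For $p$ off the meridian, let $\psi_t(p)$ be the angle at $P(q)$ between north and the segment to $P(p)$. By (1),

$$\cot\psi_t(p)=\cot\psi(p)+\frac{t-s(p)}{|\lambda|}.$$

If $t>0$, then $A=\pi-\psi$ and $B=\psi_t$, so $A+B-\pi$ has the sign of $s(p)-t$. If $t<0$, then $A=\psi$ and $B=\pi-\psi_t$, so it has the sign of $t-s(p)$. Points on the meridian keep their order under $P$, so they have $A\in\{0,\pi\}$ and $A+B\le\pi$. Since $s$ is continuous and the points off the meridian are dense in $K$, Property 2 gives the claim.

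(c) By Property 3, $s_{\min}=0$ exactly when $P$ is conformal at $\phi^*$. Now use (b). □

Thus a standard parallel through $m$ rules out errors due north, but leaves every other point of $K$ with a higher latitude possible.

### Interpretation of (n3)

We return to an arbitrary disk $K$ of radius $\rho\le\pi/4$. Put

$$c=\cos\rho,\qquad R=\tan\rho,\qquad \ell=\min\{2R,\ c^{-3/2}\},$$

$$E^*(\rho)=\arctan(R-c\ell)-\arctan(R-\ell). \tag{3}$$

We have $\ell=2R$ exactly when $4\sin^2\rho\cos\rho\le1$, that is, for $\rho$ up to about $33.1°$. In that range (3) is the formula of Section 1. For all $\rho\le\pi/4$,

$$E^*(\rho)\le(1-c)\ell\le2(1-c)\tan\rho\le(2-\sqrt2)\frac4\pi\,\rho<\rho . \tag{4}$$

Given distinct $m,q\in K$, orient their great circle from $m$ to $q$. Measure signed arc length on it from the point nearest to $o$. Let $\mu<\nu$ be the positions of $m$ and $q$, and put $r=d(o,m)$. Then $|\mu|\le r\le\rho$ and $d(m,q)=\nu-\mu$.

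The following four Properties are proved in the Appendix.

**Property 4.** *Let $N=\cos r\tan\mu+(1-\cos r)R$. Under $G$, the pair $(m,q)$ is attainable if $\tan\nu<N$, and is not attainable if $\tan\nu>N$.*

**Property 5.** *$E(G)=E^*(\rho)$. Moreover, every pair attainable under $G$ satisfies*

$$d(m,q)\le(1-\cos r)(\tan\rho+\tan r).$$

In particular, the error vanishes when the map is centered on $m$. For the orthographic projection this is Property 1 of Ohsawa (1995), who credits one direction to Litwhiler and Aly (1979). Property 5 shows that for the gnomonic projection the error is at most quadratic in the distance from $m$ to the center, uniformly in the data.

**Property 6.** *If $P$ is not straight, then $E(P)\ge\rho$. If it is also real-analytic in the interior of $K$, then $E(P)=2\rho$.*

**Property 7.** *If $P$ is straight and is not $G$ followed by a similarity, then $E(P)>E^*(\rho)$.*

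Properties 5, 6 and 7, combined with (4), yield the main result.

**Proposition 4.** *Let $K$ be a spherical disk of radius $0<\rho\le\pi/4$. Every continuous one-to-one projection $P$ of $K$ satisfies*

$$E(P)\ge E^*(\rho),$$

*where $E^*(\rho)=\rho^3+O(\rho^5)$ is given by (3). Equality holds if and only if $P$ is the gnomonic projection centered on the center of $K$, followed by a similarity.*

*If $P$ bends some arc, then $E(P)\ge\rho$. If it is also real-analytic in the interior of $K$, then $E(P)=2\rho$.*

The last case includes the stereographic, orthographic and azimuthal equidistant projections centered on $o$. It also includes the equirectangular and Mercator projections of a disk avoiding the poles. Table 1 shows the size of the difference.

**Table 1. Worst-Case Location Error (km)**

| radius $\rho$ | centered gnomonic, $E^*(\rho)$ | analytic and not straight, $2\rho$ |
|---|---|---|
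| 1° | 0.034 | 222 |
| 5° | 4.2 | 1112 |
| 10° | 33.1 | 2224 |
| 20° | 250 | 4448 |
| 30° | 788 | 6672 |
| 45° | 2621 | 10008 |

## 5. CONCLUSIONS

Two conclusions follow. First, consider northern data on an equirectangular map with a standard parallel through the spherical Weber point. The southward tendency found by Ohsawa holds for the mirror-symmetric data of Proposition 1, and on average for the small patterns of Proposition 2. It fails for general data, even for four equally weighted points.

Second, on a disk of radius at most $\pi/4$, the centered gnomonic projection gives the best possible guarantee on the location error. The guarantee is of third order in the radius and does not depend on the number, positions or weights of the demand points. A projection that bends great circles admits only a guarantee of first order.

These results concern location rather than cost. In the demand sets used for the lower bounds, the cost varies little between the two Weber points. The best projection for larger disks, for other shapes, or for an ellipsoidal earth is not determined here.

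## APPENDIX

The proofs of Properties 6 and 7 use the local form of the fundamental theorem of projective geometry; see Shiffman (1995) or Artstein-Avidan, Florentin and Milman (2012).

**(FT)** *A continuous one-to-one map from an open planar disk into the plane that sends each chord into a line is the restriction of a projective transformation.*

### Proof of Property 1

Write a point outside $K$ as $z=o\cos t+e\sin t$, where $e$ is a unit vector orthogonal to $o$ and $\rho<t\le\pi$. Put $z'=o\cos\rho+e\sin\rho$ and $\sigma=(t+\rho)/2$. Then $z'-z$ is a positive multiple of $o\sin\sigma-e\cos\sigma$, and $\rho<\sigma<\pi-\rho$. For $p\in K$,

$$p\cdot(o\sin\sigma-e\cos\sigma)\ge\cos\rho\sin\sigma-\sin\rho\,|\cos\sigma|>0 .$$

So $z'$ is strictly nearer than $z$ to every demand point, and $z$ is not a minimizer.

Along a unit-speed arc in $K$, let $D$ be the distance to a point $p\in K$. If $p$ is on the great circle of the arc, then $D$ has the form $|t-t_0|$. Otherwise $|D'|<1$, and $(\cos D)''=-\cos D$ gives $D''=(1-D'^2)\cot D$. This is positive at inner points of the arc, because there $D<2\rho\le\pi/2$. □

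### Proof of Property 2

For $A,B\in[0,\pi]$, the sum $\cos A+\cos B$ has the sign of $\pi-A-B$.

(a) Choose $b$ with $\cos A(p)<b<-\cos B(p)$. Give $m,q,p$ the weights $1+b\varepsilon$, $1$, $\varepsilon$, where $\varepsilon>0$ is small. On the sphere, the weighted unit vectors from $m$ toward $q$ and $p$ have a sum of length

$$1+\varepsilon\cos A(p)+O(\varepsilon^2)<1+b\varepsilon .$$

On the map, those from $P(q)$ toward $P(m)$ and $P(p)$ have a sum of length

$$1+b\varepsilon+\varepsilon\cos B(p)+O(\varepsilon^2)<1 .$$

By the test of Section 2, the unique Weber points are $m$ and $P(q)$.

(b) Take a demand set attaining $(m,q)$. Let $\omega_m,\omega_q\ge0$ be its weights at $m$ and $q$, and let $\sum'$ run over the other demand points. The one-sided derivative of $g$ at $m$ toward $q$ is

$$\omega_m-\omega_q-{\sum}'\omega_i\cos A(p_i)\ge0 .$$

That of $f$ at $P(q)$ toward $P(m)$ is

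$$\omega_q-\omega_m-{\sum}'\omega_i\cos B(p_i)\ge0 .$$

Adding them gives

$${\sum}'\omega_i\big(\cos A(p_i)+\cos B(p_i)\big)\le0 .$$

Suppose that the conclusion of (b) fails. Then every term of this sum is nonnegative. Hence every term is zero, both derivatives vanish, and every $A(p_i)$ is $0$ or $\pi$. All demand points thus lie on the great circle through $m$ and $q$. On a short initial piece of the arc from $m$ to $q$, the function $g$ is then affine with slope zero. This contradicts the uniqueness of $m$. □

### Proof of Proposition 2

Since $\sum_i\omega_iu_i=0$, the point $m$ is stationary for $g$. For small $\varepsilon$ it is the unique spherical Weber point, by Property 1.

Use the map coordinates $(\lambda\cos\phi^*,\phi-\phi^*)$. Unit-speed great circles satisfy

$$\lambda''=2\tan\phi\;\phi'\lambda',\qquad \phi''=-\sin\phi\cos\phi\;\lambda'^2 .$$

The one leaving $m$ in direction $\alpha$ therefore has initial map velocity $(\cos\alpha,\sin\alpha)$ and initial acceleration $\tan\phi^*\,(2\sin\alpha\cos\alpha,-\cos^2\alpha)$. The component of this acceleration along $(-\sin\alpha,\cos\alpha)$ is $-\kappa(\alpha)\tan\phi^*$, where

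$$\kappa(\alpha)=\cos\alpha\,(1+\sin^2\alpha)=\tfrac14(5\cos\alpha-\cos3\alpha).$$

Rotate the map by $-\beta$ and divide by $\varepsilon$. The demand points become smooth functions $z_i(\varepsilon,\beta)$, also at $\varepsilon=0$. There

$$z_i=r_iu_i,\qquad n_i\cdot\partial_\varepsilon z_i=-\tfrac12r_i^2\,\kappa(\alpha_i+\beta)\tan\phi^* .$$

For small $\varepsilon$ they are not collinear, so the planar Weber point is unique.

At $\varepsilon=0$, the equation $\sum_i\omega_i(z-z_i)/|z-z_i|=0$ has the solution $z=0$. Its derivative in $z$ there is the positive definite matrix $H$, and its derivative in $z_i$ is $-\omega_in_in_i^T/r_i$. The implicit function theorem gives the planar Weber point, uniformly in $\beta$, as

$$z=-\frac\varepsilon2\tan\phi^*\sum_i\omega_ir_i\,\kappa(\alpha_i+\beta)\,H^{-1}n_i+O(\varepsilon^2).$$

Undoing the rotation and scaling gives $\bar\phi-\phi^*=\varepsilon\,(\sin\beta,\cos\beta)\cdot z$. The mean over $\beta$ of $\kappa(\alpha_i+\beta)(\sin\beta,\cos\beta)$ is $\frac58n_i$. Since

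$$\sum_i\omega_ir_i\,n_i\cdot H^{-1}n_i=\operatorname{tr}(H^{-1}M),$$

the formula follows. The bounds on the trace follow from the inequalities of quadratic forms $(\min_i r_i^2)H\le M\le(\max_i r_i^2)H$. □

### Proof of Property 4

Choose orthonormal coordinates in space such that

$$m=(\cos\mu,\sin\mu,0),\quad q=(\cos\nu,\sin\nu,0),\quad o=(\cos\gamma,0,\sin\gamma),$$

with $0\le\gamma\le\rho$. Then $\cos r=\cos\gamma\cos\mu$. The gnomonic coordinates $(u,v)$ of $p=(X_1,X_2,X_3)\in K$ are given by

$$\frac{p}{o\cdot p}=(\cos\gamma-v\sin\gamma,\ u,\ \sin\gamma+v\cos\gamma),\qquad u^2+v^2\le R^2 .$$

In particular, $G(q)=(\tan\nu/\cos\gamma,\,-\tan\gamma)$, and the direction from $G(m)$ to $G(q)$ is $(1,0)$. Put

$$(w_1,w_2)=G(p)-G(q),\qquad \Lambda=\frac{X_2\cos\mu-X_1\sin\mu}{(o\cdot p)\cos\gamma}.$$

These are continuous functions on $K$, and $w_2=X_3/((o\cdot p)\cos\gamma)$.

The unit tangent at $m$ toward $q$ is $(-\sin\mu,\cos\mu,0)$. Hence, for $X_3\ne0$,

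$$\cot A=\frac{\Lambda}{|w_2|},\qquad\cot(\pi-B)=\frac{w_1}{|w_2|}. \tag{5}$$

Thus $A+B-\pi$ has the sign of $w_1-\Lambda$. Substitution gives

$$(w_1-\Lambda)\cos\gamma=\cos r\tan\mu-\tan\nu+u(\cos\gamma-\cos\mu)-v\sin\gamma\sin\mu . \tag{6}$$

This is affine in $(u,v)$, and

$$(\cos\gamma-\cos\mu)^2+\sin^2\gamma\sin^2\mu=(1-\cos\gamma\cos\mu)^2=(1-\cos r)^2 .$$

The maximum of (6) over $K$ is therefore $N-\tan\nu$.

If this maximum is positive, then (6) is positive at some point with $X_3\ne0$, and Property 2(a) applies. If it is negative, then $A+B<\pi$ whenever $X_3\ne0$. Points with $X_3=0$ have $A\in\{0,\pi\}$ and $A+B\le\pi$, because $G$ maps them into a line and preserves their order. Property 2(b) then excludes the pair. □

### Proof of Property 5

Let $(m,q)$ be attainable with $m\ne q$, and put $y=R-\tan\mu\in[0,2R]$. By Property 4,

$$\tan\nu\le R-y\cos r\le R-cy .$$

The first inequality gives

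$$\nu-\mu\le\tan\nu-\tan\mu\le(1-\cos r)\,y\le(1-\cos r)(R+\tan r),$$

which is the second assertion.

The second inequality gives

$$\nu-\mu\le\arctan(R-cy)-\arctan(R-y).$$

The derivative of the right side in $y$ has the sign of

$$1+(R-cy)^2-c\big(1+(R-y)^2\big)=(1-c)(c^{-2}-cy^2).$$

Its maximum on $[0,2R]$ is thus at $y=\ell$, and $E(G)\le E^*(\rho)$.

For the reverse inequality, use the coordinates of the previous proof and define $m$ and $q^*$ by

$$\tan\mu=R-\ell,\qquad\cos\gamma=\frac{c}{\cos\mu},\qquad\tan\nu^*=R-c\ell . \tag{7}$$

This is possible because $|\mu|\le\rho$, and it places $m$ on the boundary of $K$.

We claim that $2R<(1+c)\ell$. For $\ell=2R$ this is clear. For $\ell=c^{-3/2}$ it reads $2\sqrt c\,\sin\rho<1+c$, which follows from $2\sqrt c\le1+c$. The claim shows that $\mu<\nu^*<-\mu$, so $q^*$ is an interior point of $K$.

Here $N=\tan\nu^*$. By Property 4, every $\nu\in(\mu,\nu^*)$ gives an attainable pair. Hence $E(G)\ge\nu^*-\mu=E^*(\rho)$. □

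### Proof of Property 6

Suppose that distinct points $q,m,p$ lie in this order on an arc in $K$, and that $d(q,m)>E(P)$. Then $(m,q)$ is not attainable and $A(p)=\pi$. Property 2(a) forces $B(p)=0$. Therefore

$$P(q),\ P(m),\ P(p)\ \text{ are collinear.} \tag{8}$$

Put $F=P\circ G^{-1}$.

Assume first that $E(P)<\rho$. On an arc in $K$ longer than $2E(P)$, every inner point is farther than $E(P)$ from one of the ends. By (8), the whole arc is mapped into the line through the images of its ends. Choose an open disk $U$ about $o$ so small that every great circle meeting $U$ cuts $K$ in an arc longer than $2E(P)$. By (FT), $F$ agrees on $G(U)$ with a projective transformation $T$.

Given $z\in G(K)$, take two distinct lines $l_1,l_2$ through $z$ that meet $G(U)$. The map $F$ sends $l_j\cap G(K)$ into a line. That line is $T(l_j)$, since $F=T$ on a segment of $l_j$. The projective lines $T(l_1)$ and $T(l_2)$ meet only at $T(z)$, so $F(z)=T(z)$. Thus $P=T\circ G$, and $P$ is straight. This proves the first assertion.

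Assume next that $P$ is real-analytic in the interior of $K$ and that $E(P)<2\rho$. For interior points $z,z'$ of $G(K)$ and $0<\tau<1$, consider

$$\det\Big(F\big((1-\tau)z+\tau z'\big)-F(z),\ F(z')-F(z)\Big).$$

This is an analytic function on a connected open set. By (8), it vanishes on the open subset where $z,z'$ are near opposite ends of a diameter and $\tau$ is near $1$. Hence it vanishes identically. By continuity $F$ sends every chord of $G(K)$ into a line, and $P$ is straight. This proves the second assertion. □

### Proof of Property 7

We rotate the extremal configuration (7) about $o$, and show that at some angle it is strictly worse for $P$ than for $G$.

Use the coordinates belonging to (7), and identify $(u,v)$ with $z=u+\mathrm iv$. The symbols $a\cdot z$ and $\det(z,\xi)$ keep their real two-dimensional meanings. By (FT) and continuity, $P=T\circ G$, where $T$ is projective and finite on $|z|\le R$. After following $P$ by a similarity, possibly reversing orientation, we may write

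$$T(z)=\frac{L(z)}{1+a\cdot z},\qquad L(z)=z+k\bar z,\qquad |k|<1,\quad |a|R<1 .$$

By hypothesis $(a,k)\ne(0,0)$. The derivative of $T$ has positive determinant $(1-|k|^2)/(1+a\cdot z)^3$. From the identity $(a\cdot z)\xi-(a\cdot\xi)z=\det(z,\xi)\,\mathrm ia$, we obtain

$$DT(z)\,\xi=\frac{\xi+k\bar\xi+\det(z,\xi)\,b}{(1+a\cdot z)^2},\qquad b=L(\mathrm ia). \tag{9}$$

*Step 1: the angles after rotation.* Take $m$ as in (7). Let $q$ be the point of the same great circle at a position $\nu$ near $\nu^*$, and write $G(q)=z_0=u_0+\mathrm iv_0$. Rotate $m$, $q$ and a third point $p\in K$ about $o$ through the angle $\beta$. Their gnomonic images are multiplied by $e^{\mathrm i\beta}$. With $\eta=e^{-\mathrm i\beta}$, formula (9) gives

$$\frac{DT(e^{\mathrm i\beta}z_0)(\mathrm ie^{\mathrm i\beta})}{DT(e^{\mathrm i\beta}z_0)(e^{\mathrm i\beta})}=\frac{\mathrm i+u_0b\eta-\mathrm ik\eta^2}{1-v_0b\eta+k\eta^2}=:\zeta(\eta).$$

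Since $T$ preserves orientation, $\operatorname{Im}\zeta>0$ on $|\eta|=1$.

Let $w_1,w_2,\Lambda$ be the quantities in the proof of Property 4 for the unrotated points. The map $T$ sends segments in the disk to segments, so the angle $B$ can be read from $DT$. For the rotated points under $P$, the angle $\pi-B$ is therefore the angle between the complex numbers $1$ and $w_1+w_2\zeta$. The angle $A$ is unchanged by rotation. Hence, for $w_2\ne0$,

$$\cot(\pi-B)=\frac{w_1+w_2\operatorname{Re}\zeta}{|w_2|\operatorname{Im}\zeta},\qquad \cot A=\frac\Lambda{|w_2|}.$$

It follows that $A+B>\pi$ exactly when

$$\Psi(\eta):=w_1+\operatorname{Re}\big[(w_2+\mathrm i\Lambda)\,\zeta(\eta)\big]>0 . \tag{10}$$

*Step 2: $\zeta$ is holomorphic on the closed unit disk.* Its denominator has no zero on $|\eta|=1$, because $DT$ is invertible. The same holds when $(a,k)$ is replaced by $(\tau a,\tau k)$ with $0\le\tau\le1$. At $\tau=0$ the denominator is $1$. By the argument principle, it has no zero in $|\eta|\le1$. Consequently $\Psi$ is harmonic there. Since $\zeta(0)=\mathrm i$, we have $\Psi(0)=w_1-\Lambda$.

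*Step 3: strict inequality.* Now take $q=q^*$, and let $p$ be the boundary point of $K$ that maximizes (6). Since $N=\tan\nu^*$, we have $w_1=\Lambda$, and so $\Psi(0)=0$. We show that $\Psi$ is not constant.

First, $w_2+\mathrm i\Lambda=w_2+\mathrm iw_1\ne0$, because $p$ is a boundary point and $q^*$ is an interior point.

Second, $z_0\ne0$. Indeed, if $\ell<2R$, then $|\mu|<\rho$, so $\gamma\ne0$ and $v_0\ne0$. If $\ell=2R$, then $\gamma=0$ and $u_0=(1-2c)R\ne0$.

If $\zeta$ were constant, comparing coefficients in $\zeta\equiv\mathrm i$ would give $k=0$ and $z_0b=0$. Then $b=0$ and $a=0$, contrary to hypothesis. Thus $\zeta$ is not constant, and by the open mapping theorem neither is $\Psi$.

By the maximum principle, $\Psi(\eta)>0$ for some $\eta=e^{-\mathrm i\beta}$. Fix this $\beta$. By continuity, (10) persists when $\nu$ is increased slightly beyond $\nu^*$ and $p$ is moved slightly within $K$ so that $w_2\ne0$. The point $q$ remains in $K$. By Property 2(a), the rotated pair is attainable under $P$. Therefore

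$$E(P)\ge\nu-\mu>\nu^*-\mu=E^*(\rho).\qquad\square$$
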